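# Tabulated Density Estimators: The Tradeoff between Accuracy, Table Size, and Reads

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fuzzy histogram is cheap to use because it is evaluated from a few entries of a table. This paper studies how few entries can suffice. The table of $N$ real numbers may be computed from the $n$ observations in any way. An evaluation may read $s$ entries, apply a bounded number of arithmetic operations and comparisons to them, and use the comparisons to decide what to read next. For densities on $\mathbb R^d$ with two bounded derivatives, the minimax integrated mean squared error on the unit cube is shown to be of order

$$n^{-4/(d+4)}+N^{-4(1-\theta)/d},$$

where $\theta=\binom ds/\binom{2d}s$ for $s\le d$ and $\theta=0$ otherwise. This order is attained by resampling a fuzzy histogram on a suitable fuzzy partition. For every fixed integer smoothness $m\ge2$, the unrestricted minimax rate requires exactly $\binom{d+m-1}d$ reads if the table size has the smallest possible order, and $\Theta(\log d)$ reads if the table has $n$ entries. The constants in the error bounds depend on $d$, $m$, and $s$.

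**Keywords:** Fuzzy histogram, Fuzzy partition, Density estimation, Lookup table, Minimax rate.

## 1 Introduction

Waltman, Kaymak, and van den Berg [15] showed that a univariate fuzzy histogram (FH) can converge as fast as a kernel density estimator (KDE), although it is evaluated from only two stored numbers. They concluded that FHs reconcile statistical and computational efficiency, but they analyzed only the statistical side. In this paper, the two sides are analyzed together and in every dimension $d$.

The estimators considered are stored in a table and evaluated with a bounded number of arithmetic operations and comparisons on its entries. The usual interpolation schemes read $2^d$ or $d+1$ entries. For twice differentiable densities, we determine the best possible rate for every table size and every number of reads. It turns out that a linear estimator based on a fuzzy partition always attains it. In particular, if the table is as large as the sample, then $\log_2d+O(1)$ reads are necessary and sufficient for the rate of a KDE. For each higher integer smoothness, the corresponding number is also shown to be of order $\log d$.

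Table estimators are defined in Section 2. The results are stated and proved in Section 3. In Section 4, they are compared with earlier work.

## 2 Table Estimators

Let $m\ge2$ be an integer. Let $\mathcal F_m$ be the class of probability density functions (pdfs) on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,m$ are continuous and bounded by 1 in absolute value. A random sample $X_1,\dots,X_n$ is drawn from $f\in\mathcal F_m$. The integrated mean squared error of an estimator $\hat f$ on $Q=[0,1)^d$ is

$$\mathrm{IMSE}=\int_Q\mathrm E\big(\hat f(x)-f(x)\big)^2dx.\tag{1}$$

A *table estimator of size $N$, with $s$ reads and complexity $b$*, has three parts.

1. A table $\tau\in\mathbb R^N$ is computed from the sample by an arbitrary, possibly randomized, rule.
2. For each $x\in Q$, a list of at most $b$ *formulas* is fixed in advance. A formula is a quotient of two polynomials of degree at most $b$ that together involve at most $s$ entries of $\tau$.
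3. The estimate $\hat f(x)$ is the value of one of the formulas for $x$ with nonzero denominator. The rule that selects this formula is arbitrary.

All rules, including the dependence of the lists on $x$, are assumed to be measurable.

Consider a program that computes freely with $x$, reads at most $s$ entries, and performs at most $t$ arithmetic operations and comparisons involving them. Its addresses may depend on $x$ and on the outcomes of earlier comparisons. Such a program defines a table estimator with $b=2^t$. Minima, maxima, medians, and rectifier networks of fixed size are therefore allowed. Some bound on $b$ is needed, since a long program can unpack many numbers from the digits of one entry.

We write $\mathrm{IMSE}^*$ for the infimum, over all table estimators with given $n,N,s,b$, of the supremum of (1) over $\mathcal F_m$.

A fuzzy partition is a family of membership functions (mfs) $\mu_i\ge0$ with $\sum_i\mu_i=1$. It has *overlap* $s$ if at most $s$ mfs are nonzero at each point. Its FH is

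$$\tilde f(x)=\sum_i\frac{\mu_i(x)}{\int\mu_i}\cdot\frac1n\sum_{j=1}^n\mu_i(X_j).\tag{2}$$

Given a second fuzzy partition $(\mu'_i)$ of $Q$ with $N$ mfs and overlap $s$, and points $v_i$, the *resampled FH* is

$$\hat f(x)=\sum_i\mu'_i(x)\tilde f(v_i).\tag{3}$$

This is a table estimator of size $N$ with $s$ reads and $b=1$.

Throughout, $c$ and $C$ denote positive constants that depend only on $d,m,s$ and may change from line to line. The symbol $|\cdot|$ denotes Euclidean norm, volume, or the number of elements of an index set.

## 3 Statistical Analysis

Put $\rho_n=n^{-2m/(d+2m)}$, and let $q=\binom{d+m-1}d$ be the number of monomials of degree less than $m$. For $s\le d$, define

$$\theta=\prod_{k=0}^{s-1}\frac{(m-1)(d-k)}{(m-1)(d-k)+d}.\tag{4}$$

For $m=2$, this equals $\binom ds/\binom{2d}s$. For $s>d$, put $\theta=0$.

**Theorem 1** *Let $m=2$. For all $d,s,n,N,b\ge1$,*

$$c\left(\rho_n+b^{-C}N^{-4(1-\theta)/d}\right)\le\mathrm{IMSE}^*\le C\left(\rho_n+N^{-4(1-\theta)/d}\right).\tag{5}$$

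*The upper bound is attained by a resampled FH.*

**Theorem 2** *Let $m\ge2$ and $d,s,n,N,b\ge1$.*

*(a) If $d\ge m$, then $\mathrm{IMSE}^*\ge c\left(\rho_n+b^{-C}N^{-2m(1-\theta)/d}\right)$.*

*(b) If $s\ge2m^2K$ for an integer $K\ge1$, then $\mathrm{IMSE}^*\le C\left(\rho_n+N^{-2m(1-2^{-K})/d}\right)$.*

*(c) If $s\ge q$, then $c\left(\rho_n+b^{-C}N^{-2m/d}\right)\le\mathrm{IMSE}^*\le C\left(\rho_n+N^{-2m/d}\right)$.*

*(d) If $s<q$, then $\mathrm{IMSE}^*\ge c\,b^{-C}N^{-2m/(d+\zeta)}$ for some $\zeta=\zeta(d,m,s)>0$.*

All upper bounds are obtained with $b=1$. The tables are built with $O(n+N)$ arithmetic and rounding operations, and an evaluation takes $O(1)$ such operations. Since the lower bounds lose only a power of $b$, their exponents remain valid for programs with $t=o(\log N)$.

The upper bounds are derived in Paragraphs 3.1 and 3.2. Paragraph 3.3 contains the main lemma, from which the lower bounds are derived in Paragraph 3.4.

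### 3.1 A Fuzzy Partition with Small Overlap

The upper bounds start from a pilot estimator $\tilde f$ that satisfies

$$\sup_x\mathrm E\big(\tilde f(x)-f(x)\big)^2\le C\rho_n.\tag{6}$$

Use a cubic grid with spacing $h_n=n^{-1/(d+2m)}$. For $m=2$, take the FH whose mfs are products of triangular mfs on this grid. For general $m$, project the empirical measure onto the polynomials of degree less than $m$ on each cell. In both cases, the kernel of the estimator is bounded by $Ch_n^{-d}$, has range $Ch_n$, and reproduces polynomials of degree less than $m$. The bias is therefore $O(h_n^m)$ and the variance is $O(1/(nh_n^d))$, which gives (6). For bounded $N$ the upper bounds are trivial, so we assume that $N$ is large.

Let $s\le d$ and $M>1$. The following scales are used in both the upper and the lower bounds. For $0\le k\le s$, let $\theta_k$ be the product of the factors in (4) with indices $k,\dots,s-1$, and put

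$$r_k=M^{-(1-\theta_k)/d},\qquad h=r_0,\qquad a_k=h^m/r_k^{m-1}.\tag{7}$$

Then $h=r_0<\dots<r_s=1$ and $a_0=h$. Since $(\theta_{k+1}-\theta_k)(m-1)(d-k)=d\theta_k$, we have

$$Mr_k^d=(a_k/a_{k+1})^{d-k},\qquad0\le k<s.\tag{8}$$

We only use values of $M$ for which all $r_k$ are powers of two. The exponents in (7) are rational, so these values include a geometric progression. The restriction therefore costs only constant factors.

In the rest of this paragraph, $m=2$. For $0\le k<s$, put $\omega_k=h^2/r_k^2$ and

$$\Lambda_k=r_k\mathbb Z^k\times\frac{r_k^2}{r_{k+1}}\mathbb Z^{d-k}.\tag{9}$$

By (8), each of these lattices has $M$ points per unit volume. We approximate $x$ by a convex combination of points $v_k\in\Lambda_k$. Each new point lies farther from $x$, receives a smaller weight, and corrects the error left by the earlier points.

After stage $k$, there are points $v_0,\dots,v_k$ and weights $w^k_0,\dots,w^k_k$ with sum 1, and two properties hold.

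- The projections of $v_0,\dots,v_k$ on the first $k$ coordinates are affinely independent.
- The error $e_k=\sum_iw_i^kv_i-x$ has its first $k$ coordinates equal to 0 and its other coordinates in $[a_{k+1},2a_{k+1}]$.

At stage 0, this is achieved with $w_0^0=1$, because $\Lambda_0=a_1\mathbb Z^d$. Stage $k$, for $1\le k<s$, has three steps.

1. The first $k-1$ coordinates of $v_k$ are those of $x$, rounded down to $r_k\mathbb Z$. Let $z_k=\sum_{i<k}\lambda_i^kv_i$ be the unique affine combination that agrees with $v_k$ in these coordinates. Write $u_k=z_k-v_k$.
2. Choose coordinate $k$ of $v_k$ in $r_k\mathbb Z$ so that coordinate $k$ of $u_k$ lies in $[2r_k,3r_k)$. Choose $t_k$ so that coordinate $k$ of $e_{k-1}-t_ku_k$ vanishes. Since $a_k=\omega_kr_k$, we have $\omega_k/3\le t_k\le\omega_k$.
3. Put $w^k=(w^{k-1}-t_k\lambda^k,\,t_k)$, so that $e_k=e_{k-1}-t_ku_k$. When one of the remaining coordinates of $v_k$ runs through its lattice, that coordinate of $e_k$ moves in steps of $t_kr_k^2/r_{k+1}\le a_{k+1}$. Take the smallest lattice value that places it in $[a_{k+1},2a_{k+1}]$.

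Both properties are preserved, and $|u_k|=|e_{k-1}-e_k|/t_k\le Cr_k$. We show by induction that

$$|v_k-x|\le Cr_k,\qquad|\lambda_i^k|\le Cr_k/r_i,\qquad|w_i^k-w_i^{k-1}|\le C\omega_ir_i/r_k\quad(i<k).\tag{10}$$

Both $z_k$ and $x+e_{k-1}$ lie in the affine span of $v_0,\dots,v_{k-1}$. Hence

$$z_k-(x+e_{k-1})=\sum_{l=1}^{k-1}\beta_lu_l$$

for some numbers $\beta_l$. The first $k-1$ coordinates of the left side are at most $r_k$ in absolute value. The vector $u_l$ starts with $l-1$ zeros, followed by a coordinate of at least $2r_l$, and has length at most $Cr_l$. Forward substitution gives $|\beta_l|\le Cr_k/r_l$, and the first bound in (10) follows. With $\beta_0=0$,

$$\lambda_i^k=w_i^{k-1}-\beta_i+\sum_{i<l<k}\beta_l\lambda_i^l.$$

The earlier weights are bounded by the induction hypothesis, so this gives the second bound. Multiplication by $t_k$ gives the third.

For large $M$, all ratios $r_i/r_{i+1}$ are small. By (10), the final weights $w_k=w_k^{s-1}$ then satisfy $\omega_k/4\le w_k\le2\omega_k$. For $v\in\Lambda_k$, define $\mu'_{k,v}(x)=w_k$ if $v_k=v$, and $\mu'_{k,v}(x)=0$ otherwise. These mfs form a fuzzy partition with overlap $s$, and at most $CM$ of them are nonzero somewhere on $Q$. Taylor's theorem and $a_s=h^2$ give

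$$\Big|\sum_kw_kf(v_k)-f(x)\Big|\le C|e_{s-1}|+C\sum_k\omega_kr_k^2\le Ch^2.\tag{11}$$

By (6) and convexity, the resampled FH has $\mathrm{IMSE}\le C(\rho_n+h^4)$. Taking $M$ of order $N$ proves the upper bound in (5) for $s\le d$.

For $s>d$, use the barycentric coordinates of a triangulated cubic grid with spacing $h$ of order $N^{-1/d}$. These have overlap $d+1$ and interpolation error $O(h^2)$.

### 3.2 Tables for Smoother Densities

Fix $q$ points of $Q$ at which interpolation by polynomials of degree less than $m$ is uniquely solvable. For a dyadic cube $B$ with side $r$ and lowest corner $x_B$, let $P_B$ interpolate $f$ at the corresponding points of $B$. On $B$,

$$|f-P_B|\le Cr^m,\qquad|\nabla(f-P_B)|\le Cr^{m-1}.\tag{12}$$

Storing the values of $\tilde f$ at these points, for $r$ of order $N^{-1/d}$, proves the upper bound in Theorem 2(c).

For part (b), let $\lambda\ge2$ be a power of two. In this paragraph only, put $h_0=\lambda^{-2^K}$ and $r_k=h_0\lambda^{2^k}$ for $0\le k\le K$. Let $B_k$ be the dyadic cube with side $r_k$ that contains $x$. Write $P_k=P_{B_k}$ for $k<K$, and $P_K=0$. The polynomial $\Delta_k=P_k-P_{k+1}$ depends on $x$ only through $B_k$. By (12), its gradient on $B_k$ is at most $Cr_{k+1}^{m-1}$.

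Put $R=r_k/h_0$, so that $r_{k+1}=h_0R^2$. Truncate the base $R$ expansion of $(x-x_{B_k})/r_k$ after $2m-1$ digits. This gives a point

$$x_k=x_{B_k}+h_0\,y(1/R)\in B_k,\qquad y(t)=\sum_{i=0}^{2m-2}y_it^i,\qquad y_i\in\{0,\dots,R-1\}^d.$$

Since $r_{k+1}^{m-1}r_kR^{1-2m}=h_0^m$, we obtain

$$\Big|f(x)-\sum_{k<K}\Delta_k(x_k)\Big|\le Cr_0^m=Ch_0^{m(1-2^{-K})}.\tag{13}$$

To evaluate $\Delta_k(x_k)$, we restrict the polynomial to a curve, a device known from [2]. The function $t\mapsto\Delta_k(x_{B_k}+h_0y(t))$ is a polynomial of degree at most $2(m-1)^2$. Its value at $1/R$ is therefore a fixed linear combination of its values at $t=0,1,\dots,2(m-1)^2$. At these points, $y(t)$ is an integer vector in $[0,CR]^d$.

It thus suffices to store $\Delta_k(x_{B_k}+h_0y)$ for all such integer vectors $y$ and all cubes with side $r_k$. This takes $CR^dr_k^{-d}=Ch_0^{-d}$ entries for each $k$, and an evaluation reads at most $2m^2K$ entries.

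Finally, replace $f$ by $\tilde f$ in the table. The sum in (13) is a linear combination of at most $Kq$ values of $f$ with bounded coefficients, so the resulting change has mean square at most $C\rho_n$. Taking $h_0^{-d}$ of order $N$ proves Theorem 2(b).

### 3.3 Points That Share Table Entries

The lower bounds rest on the fact that $k$ entries cannot describe $k+1$ independent features of $f$. The other entries that are read are handled by random sampling, as in [10, 12]. Nonlinear formulas are handled by counting sign patterns, as in [16].

We first define a random pdf. Fix a power of two $h\le1$. For one or more integers $k$ with $0\le k\le\min(s,q-1)$, fix powers of two $r_{k,0},\dots,r_{k,L_k}$ in $[h,1]$. A *cube of type $(k,j)$* is a dyadic subcube $B$ of $Q$ with side $r=r_{k,j}$. Cubes of different types are treated as distinct. Put $\gamma_j=(j+1)^{-2}$.

Let $\psi:\mathbb R^d\to\mathbb R^q$ be smooth, have integral 0, vanish outside $(-1,2)^d$, and equal the vector of monomials of degree less than $m$ on $Q$. Let $f_0$ be a Gaussian pdf whose derivatives of orders $0,\dots,m$ are bounded by $1/2$. Define

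$$f=f_0+\sum_B\langle\sigma_B,\psi_B\rangle,\qquad\psi_B(x)=\eta\gamma_jr^m\psi\Big(\frac{x-x_B}r\Big),\tag{14}$$

where the $\sigma_B$ are independent and uniform on the unit ball of $\mathbb R^q$. The supports of each type have bounded overlap, and $\sum_j\gamma_j<2$. Hence $f\in\mathcal F_m$ if $\eta=\eta(d,m,s)>0$ is small.

Suppose that a table estimator has $\mathrm{IMSE}\le\epsilon^2/8$ on $\mathcal F_m$. By an *outcome* we mean a realization of $f$ and of the estimator. By Markov's inequality, the set $G$ of points $x\in Q$ with $\mathrm P(|\hat f(x)-f(x)|\le\epsilon)\ge1/2$ has volume at least $3/4$. For each $x\in G$, some formula $g_x$ in its list satisfies

$$\mathrm P\big(|g_x(\tau)-f(x)|\le\epsilon\big)\ge\frac1{2b}.\tag{15}$$

Fix the first such formula. Call $x$ *correct* when the event in (15) occurs. Let $I(x)$ be the set of at most $s$ entries used by $g_x$. For $S\subset G$ and an index set $T$, write

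$$S_T=\{x\in S:T\subset I(x)\}.$$

We say that $S$ *shares* $T$ if $S=S_T$. Note that $G$ and $I(x)$ are not random.

Let $J\subset\{1,\dots,N\}$ and $0<\kappa\le1$. A *test* in a cube $B$ of type $(k,j)$ consists of points $x_0,\dots,x_k\in G\cap B$ with two properties.

- At most $k$ elements of $\bigcup_lI(x_l)$ lie outside $J$.
- The matrix $\Psi$ with rows $\psi_B(x_l)$ has all $k+1$ singular values at least $\epsilon/\kappa$.

A test *succeeds* if all its points are correct. Let $\pi_B(J)$ be the supremum of the success probabilities of the tests in $B$, or 0 if there is no test.

**Lemma 1** *The sum over the cubes of one type $(k,j)$, with side $r$, satisfies*

$$\sum_B\pi_B(J)\le C|J|+Cb^{k+1}\kappa^{1/2}r^{-d}.\tag{16}$$

*Proof.* Split the cubes into $2^d$ classes by the parities of their coordinates. Within a class, $\psi_B$ vanishes on every cube other than $B$. Consider one class, and fix a test in each cube that has one.

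Take $\ell\ge\max(1,2|J|)$ of these tests. Their formulas define a rational map into $\mathbb R^{(k+1)\ell}$ that involves at most $(k+\frac12)\ell$ variables. Let $\mathcal N$ be the set of points within distance $\epsilon$ of its range, in the maximum norm. If all $\ell$ tests succeed, then the vector of values of $f$ at the test points lies in $\mathcal N$.

We use Warren's theorem [16] in the form given in [1]. If $u\ge v\ge1$, then $u$ real polynomials of degree at most $b$ in $v$ variables take at most $(8ebu/v)^v$ sign vectors in $\{-,0,+\}^u$.

Consider any axis-parallel cube in $\mathbb R^{(k+1)\ell}$ with side $2\epsilon/\kappa$, and cover its $\epsilon$-neighborhood with a grid of spacing $\epsilon$. The cell that contains a value of the rational map is determined by the signs of at most $C\ell/\kappa$ polynomials. These are the denominators, and the numerators minus grid levels times denominators. The range therefore meets at most $(Cb/\kappa)^{(k+1/2)\ell}$ cells. It follows that $\mathcal N$ occupies at most a fraction

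$$(Cb/\kappa)^{(k+1/2)\ell}(3\kappa/2)^{(k+1)\ell}\le\big(Cb^{k+1}\kappa^{1/2}\big)^\ell\tag{17}$$

of the cube.

Condition on all coefficients in (14) except those of the $\ell$ cubes. The values of $f$ in the test of $B$ equal a constant vector plus $\Psi\sigma_B$, independently for the different cubes. Let $\Psi^+$ be a right inverse of $\Psi$ with norm at most $\kappa/\epsilon$. Let $\xi$ be uniform on $[-\epsilon/\kappa,\epsilon/\kappa]^{k+1}$, and let $\sigma'$ be independent and uniform on the ball of radius $1+\sqrt{k+1}$ in $\mathbb R^q$. Given $\xi$, the vector $\sigma'+\Psi^+\xi$ is uniform on a ball that contains the unit ball. So the law of $\Psi\sigma_B$ is at most $C$ times the law of $\Psi\sigma'+\xi$. By (17), all $\ell$ tests succeed with probability at most $\alpha^\ell$, where $\alpha=Cb^{k+1}\kappa^{1/2}$.

Let $Y$ be the number of successful tests in the class, and put $z=e\alpha r^{-d}$. A union bound gives $\mathrm P(Y\ge\ell)\le(z/\ell)^\ell$ for $\ell\ge\max(1,2|J|)$. Hence

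$$\mathrm EY\le2|J|+\sum_{\ell\ge1}\min\big(1,(z/\ell)^\ell\big)\le2|J|+4z.$$

Taking suprema over the tests and adding the classes proves (16). ∎

For a constant $A$, a *slab* in a cube $B$ of type $(k,j)$ is a set

$$\Sigma=\Big\{x\in B:\operatorname{dist}\Big(\psi\Big(\frac{x-x_B}r\Big),H\Big)<\gamma_j^{-A}\Big(\frac hr\Big)^m\Big\},\tag{18}$$

where $H$ is a $k$-dimensional linear subspace of $\mathbb R^q$. Put

$$W_{k,j}=A(b/\gamma_j)^ANr_{k,j}^d.\tag{19}$$

**Lemma 2** *There is a constant $A=A(d,m,s)\ge1$ with the following property. Suppose that $\mathrm{IMSE}\le\epsilon^2/8$ on $\mathcal F_m$, where $\epsilon=h^m/(Ab^A)$. Then there is a dyadic cube $B_0$ with side $h$ such that $G_0=G\cap B_0$ has volume at least $h^d/2$ and the following holds for each of the chosen $k$.*

*If a measurable set $S\subset G_0$ shares a set $T$ of $k$ entries, then there are slabs $\Sigma_j$, $0\le j\le L_k$, in the cubes of type $(k,j)$ that contain $B_0$, such that*

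$$\frac{|S|}{16b}\le|S\cap\Sigma_0|+\sum_{j=0}^{L_k}\max_{T'}W_{k,j}^{|T'|}\,|S_{T'}\cap\Sigma_{j+1}|.\tag{20}$$

*Here $\Sigma_{L_k+1}=B_0$, and $T'$ ranges over the index sets disjoint from $T$ with $1\le|T'|\le s-k$. For $k=s$, the sum is 0.*

*Proof.* We first choose $B_0$. For each type $(k,j)$, put

$$\delta_j=\frac{\gamma_j}{16b},\quad\beta=\delta_j\Big(\frac{\delta_j}{16(k+1)}\Big)^{k+1},\quad\kappa=\Big(\frac{c_0\gamma_j\beta}{b^{k+1}}\Big)^2,\quad p=\min\Big(1,\frac{c_0\gamma_j\beta}{Nr^d}\Big).$$

Let $J_0,\dots,J_k$ be independent random sets, each containing every index independently with probability $p$. Let $J$ be their union. Call a cube *bad* if $\mathrm E\pi_B(J)\ge\beta$. By Lemma 1, the bad cubes of type $(k,j)$ have total volume at most $Cc_0\gamma_j$.

For a small constant $c_0$, all bad cubes together have volume at most $1/4$. Each is a union of dyadic cubes with side $h$. Since $|G|\ge3/4$, some cube $B_0$ with side $h$ lies in no bad cube and satisfies $|G\cap B_0|\ge h^d/2$.

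Both $1/\beta$ and $1/\kappa$ are at most $C(b/\gamma_j)^C$. We can therefore fix $A$ so large that, for every type,

$$\eta\gamma_j^{1-A}h^m\ge2^{k+1}\epsilon/\kappa,\qquad\text{and}\qquad W_{k,j}\ge2^{s+4}(s+1)/p\ \text{ if }p<1.\tag{21}$$

Now fix $S$ with $|S|>0$ that shares $T$, and let $B\supset B_0$ have type $(k,j)$. Let $S'$ be a set of correct points of $S$ that depends measurably on the outcome. We claim that

$$|S'|\le\sup_\Sigma|S'\cap\Sigma|+\delta_j|S|+\max_{T'}W_{k,j}^{|T'|}|S'_{T'}|\tag{22}$$

with probability at least $1-\delta_j$, where $\Sigma$ ranges over the slabs in $B$.

To prove this, draw independent pairs $(J_l,x_l)$, $0\le l\le k$, independently of the outcome. Given $J_l$, the point $x_l$ is drawn from the normalization of the measure

$$Z_l(dx)=p^{-|I(x)\setminus T|}\,\mathbf 1\{x\in S,\ I(x)\setminus T\subset J_l\}\,dx.$$

If this measure is zero, no point is drawn.

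Fix an outcome for which (22) fails, and put $\nu=|S'|-\sup_\Sigma|S'\cap\Sigma|$. Let $F\subset S'$ have volume $\nu/(k+1)$. Then $\mathrm EZ_l(F)=|F|$ and

$$\operatorname{Var}Z_l(F)=\int_F\int_F\big(p^{-|(I(x)\cap I(y))\setminus T|}-1\big)\,dy\,dx\le2^s|F|\max_{T'}p^{-|T'|}|S'_{T'}|.$$

If $p=1$, the variance is 0. Otherwise it is at most $|F|^2/16$, by (21) and the failure of (22). So $Z_l(F)\ge|F|/2$ with probability at least $3/4$. Also, $Z_l(S)\le4|S|$ with probability at least $3/4$. Since $\nu>\delta_j|S|$,

$$\mathrm P(x_l\in F)\ge\frac{|F|}{16|S|}\ge\frac{\delta_j}{16(k+1)}.\tag{23}$$

We apply (23) to sets $F_0,\dots,F_k$ that are chosen successively, as in elimination with pivoting. Let $H_l$ be the span of $\psi_B(x_0),\dots,\psi_B(x_{l-1})$, and put $D_l(x)=\operatorname{dist}(\psi_B(x),H_l)$. Let $F_l$ be a subset of $S'\setminus(F_0\cup\dots\cup F_{l-1})$ with volume $\nu/(k+1)$ on which $D_l$ is at least as large as on the rest of that set.

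The space $H_l$ lies in a $k$-dimensional subspace. By (18) and (21), $D_l\ge2^{k+1}\epsilon/\kappa$ on a part of $S'$ with volume at least $\nu$. Only a volume $l\nu/(k+1)$ has been removed, so $F_l$ can be chosen inside this part.

Suppose that $x_l\in F_l$ for all $l$. Then $D_l(x_i)\le D_l(x_l)$ for $i>l$. For $y=\sum_l\lambda_l\psi_B(x_l)$, it follows that

$$|y|\ge\operatorname{dist}(y,H_l)\ge D_l(x_l)\Big(|\lambda_l|-\sum_{i>l}|\lambda_i|\Big).$$

Working from $l=k$ down to $l=0$ gives $\sum_l|\lambda_l|\le|y|\kappa/\epsilon$. Moreover, all entries used by the points lie in $J\cup T$. The points therefore form a test for $J$, and they are all correct.

If (22) failed with probability greater than $\delta_j$, then by (23) we would obtain a successful test with probability at least $\beta$. The points and $J$ are independent of the outcome, so this would give $\mathrm E\pi_B(J)\ge\beta$. As $B$ is not bad, the claim follows.

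Finally, start with the set of all correct points of $S$ and apply (22) for $j=L_k,\dots,0$. After step $j$, intersect the current set with a slab $\Sigma_j$ that comes within $\delta_j|S|/2$ of the supremum. Because the inequality in (18) is strict, a countable dense family of subspaces gives the same supremum. The choice can thus be made measurably.

All applications of (22) are valid except with probability $\sum_j\delta_j<1/(8b)$. By (15), the initial set has volume at least $|S|/(4b)$ with probability at least $1/(4b)$. Take an outcome with both properties and add the inequalities. The error terms total at most $3|S|/(16b)$, and (20) follows. ∎

### 3.4 Lower Bounds on the Integrated Mean Squared Error

The bound $\mathrm{IMSE}^*\ge c\rho_n$ is the classical minimax lower bound, which holds for all estimators (see, e.g., [7]). It remains to derive the terms that involve $N$. We apply Lemma 2 three times, with different types.

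**Any number of reads.** Use the single type $(0,0)$ with side $h$. Its slab is empty, because $|\psi|\ge1$ on $Q$. With $S=G_0$ and $T=\emptyset$, (20) gives $W_{0,0}\ge1/(16b)$. So the hypothesis of Lemma 2 fails if $Nh^d$ is a sufficiently small multiple of $b^{-A-1}$. Hence

$$\mathrm{IMSE}^*\ge c\,b^{-C}N^{-2m/d}.\tag{24}$$

This completes Theorem 2(c), as well as Theorems 1 and 2(a) for $s>d$.

**At most $d$ reads.** Let $s\le d$, and assume that $d\ge m$ or $s=1$. For $m=2$, this is no restriction. Take $M\ge N$ and the scales (7). For $0\le k\le s$, use all sides $r_{k,j}=2^{-j}r_k$ that are at least $h$, and put

$$a_{k,j}=\gamma_j^{-A}h^m/r_{k,j}^{m-1}=(j+1)^{2A}2^{j(m-1)}a_k.$$

For $k\ge1$, a slab of type $(k,j)$ lies within distance $Ca_{k,j}$ of an affine subspace of dimension $k-1$. To see this, let $\omega=a_{k,j}/r_{k,j}$ be the threshold in (18), and project $H$ onto the coordinates of the monomials $1,y_1,\dots,y_d$. Suppose that $\omega\le1/2$ and that $(1,y)$ is within $\omega$ of a point $(u_0,u)$ of this projection. Then $u_0\ge1/2$, and $y$ is within $C\omega$ of $u/u_0$. The points $u/u_0$ lie in an affine subspace of dimension at most $k-1$. If $\omega>1/2$, the statement holds because the whole cube has diameter at most $Ca_{k,j}$.

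Since $a_{k,j+1}\le Ca_{k,j}$ and $a_{k,L_k}\ge h$, each set $\Sigma_{j+1}$ in (20) also lies within distance $Ca_{k,j}$ of such a subspace.

For a bounded set $S$, put $V_0(S)=1$ and

$$V_i(S)=\sup_{x_0,\dots,x_i\in S}|(x_1-x_0)\wedge\dots\wedge(x_i-x_0)|.$$

Cramer's rule, applied to a nearly largest simplex, gives $|S|\le2^dV_d(S)$. If $S$ lies within distance $a$ of an affine subspace of dimension $k-1$, then

$$V_{k-1+t}(S)\le Ca^tV_{k-1}(S).\tag{25}$$

Indeed, a matrix of $k-1+t$ edge vectors is then within $Ca$ of a matrix of rank at most $k-1$. Its last $t$ singular values are therefore at most $Ca$. By the Cauchy–Binet formula, the product of the other singular values is at most $CV_{k-1}(S)$.

We also need the inequality

$$(Mr_k^da_k)^t\,a_{k+t}^{d-k-t+1}\le a_k^{d-k+1},\qquad1\le t\le s-k.\tag{26}$$

By (8), $Mr_l^da_l=a_l^{d-l+1}/a_{l+1}^{d-l}$, which gives (26) for $t=1$. If $d\ge m$, then $Mr_l^da_l=Mh^mr_l^{d-m+1}$ increases with $l$. Multiplying over $l=k,\dots,k+t-1$ gives the general case.

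Assume the hypothesis of Lemma 2. We prove by downward induction on $k=s,\dots,1$ that every $S\subset G_0$ that shares $k$ entries satisfies

$$|S|\le Cb^C\,V_{k-1}(S)\,a_k^{d-k+1}.\tag{27}$$

By (25) with $t=d-k+1$, the first term on the right of (20) is at most $CV_{k-1}(S)a_k^{d-k+1}$. This proves (27) for $k=s$.

Let $1\le k<s$, so that $d\ge m$, and let $|T'|=t$. The set $S_{T'}\cap\Sigma_{j+1}$ shares $k+t$ entries. The induction hypothesis and (25) give

$$W_{k,j}^t\,|S_{T'}\cap\Sigma_{j+1}|\le Cb^C\,(W_{k,j}a_{k,j})^t\,V_{k-1}(S)\,a_{k+t}^{d-k-t+1}.$$

Furthermore,

$$W_{k,j}a_{k,j}\le Ab^A(j+1)^{4A}\,2^{-j(d-m+1)}\,Mr_k^da_k.$$

By (26), term $j$ of the sum in (20) is at most $Cb^C(j+1)^C2^{-j}V_{k-1}(S)a_k^{d-k+1}$. Summation over $j$ proves (27).

Now apply (20) with $k=0$ and $S=G_0$. Here $L_0=0$ and the slab is empty. Using (27), the bound $V_{t-1}(G_0)\le Ch^{t-1}$, and (26) with $a_0=h$, we obtain

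$$\frac{h^d}2\le Cb^C\max_{1\le t\le s}(Nh^d)^th^{t-1}a_t^{d-t+1}\le Cb^C\,\frac NM\,h^d.$$

This is impossible if $M$ is a sufficiently large multiple of $b^CN$. For such an $M$, the hypothesis of Lemma 2 fails. Therefore

$$\mathrm{IMSE}^*\ge c\,b^{-2A}h^{2m}\ge c\,b^{-C}N^{-2m(1-\theta)/d}.$$

This completes Theorems 1 and 2(a).

**Fewer than $q$ reads.** Let $s<q$, and put $K=1+(m-1)s(d+1)$. Let $\lambda\ge2$ be a power of two, let $h=\lambda^{-K^s}$, and suppose that $Nh^d\le\lambda$. For each $k=0,\dots,s$, use one type $(k,0)$, with side $r=h\lambda^{K^k}$.

Since $k<q$, the subspace $H$ in (18) has a unit normal vector. It defines a polynomial $P$ of degree less than $m$ such that $\sup_B|P|\ge c$ and $|P|\le(h/r)^m$ on the slab. By scaling, $\sup_{B_0}|P|\ge c(h/r)^{m-1}$. The Remez inequality of Brudnyi and Ganzburg [3] states that

$$\sup_{B_0}|P|\le\big(4d\,|B_0|/|F|\big)^{m-1}\sup_F|P|$$

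for every $F\subset B_0$ with positive volume. Hence $|\Sigma_0\cap B_0|\le Ch^d\lambda^{-K^k/(m-1)}$.

Assume the hypothesis of Lemma 2. Let $\phi_k$ be the supremum of $|S|/h^d$ over the sets $S\subset G_0$ that share $k$ entries. This sequence is nonincreasing, $\phi_0\ge1/2$, and $\phi_{s+1}=0$. Since $Nr^d\le\lambda^{(d+1)K^k}$, (20) gives

$$\phi_k\le Cb^C\big(\lambda^{-K^k/(m-1)}+\lambda^{s(d+1)K^k}\phi_{k+1}\big).$$

By the choice of $K$, downward induction yields $\phi_k\le Cb^C\lambda^{-K^k/(m-1)}$. For $k=0$, this forces $\lambda\le Cb^C$.

Choose the smallest $\lambda$ that exceeds this bound and satisfies $N\le\lambda^{1+dK^s}$. The hypothesis of Lemma 2 then fails, and Theorem 2(d) follows with $\zeta=K^{-s}$. Both theorems are now proved.

### 3.5 Choice of the Number of Reads

Fix $b\ge1$, and call an estimator *rate optimal* if its IMSE is $O(\rho_n)$ uniformly on $\mathcal F_m$ as $n\to\infty$. By (24), this requires a table size of order at least $n^{d/(d+2m)}$.

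**Corollary 1** *Let $m\ge2$ and $b$ be fixed.*

*(a) With $N=O(n^{d/(d+2m)})$, a rate optimal table estimator exists if and only if $s\ge\binom{d+m-1}d$.*

*(b) With $N=n$, let $s^*$ be the smallest number of reads of a rate optimal table estimator. For $m=2$, it is the smallest $s\le d$ such that*

$$\binom ds\Big/\binom{2d}s\le\frac4{d+4},\tag{28}$$

*and $s^*=\log_2d+O(1)$. For every $m$, and all $d$ that are sufficiently large in terms of $m$,*

$$(m-1)\ln\frac d{4m}\le s^*\le2m^2\Big\lceil\log_2\Big(1+\frac d{2m}\Big)\Big\rceil.\tag{29}$$

*Proof.* Part (a) follows from Theorem 2(c) and (d).

For part (b), note that $n^{-2m(1-\theta)/d}=O(\rho_n)$ if and only if $\theta\le2m/(d+2m)$. Theorem 1 then gives (28), which holds at $s=d$. Theorem 2(b) gives the upper bound in (29). From (4),

$$(1-1/m)^s(1-s^2/d)\le\theta\le(1-1/m)^s.$$

For large $d$, the upper bound in (29) implies $(s^*)^2\le d/2$. Theorem 2(a) then gives $(1-1/m)^{s^*}\le4m/d$. Since $\ln(m/(m-1))\le1/(m-1)$, the lower bound in (29) follows. For $m=2$, the same two estimates of $\theta$ give $s^*=\log_2d+O(1)$. ∎

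## 4 Discussion

Table 1 shows the number of reads of rate optimal estimators for $m=2$. The first row is the direct multivariate version of the FH of [15]. By Corollary 1, the other two rows cannot be improved by any table estimator of bounded complexity and the stated size.

Table 1: Number of reads for the rate $n^{-4/(d+4)}$.

| Density estimator | Order of table size | $d=4$ | $d=12$ | $d=29$ | $d=63$ |
|---|---|---|---|---|---|
| FH with product mfs | $n^{d/(d+4)}$ | $2^4$ | $2^{12}$ | $2^{29}$ | $2^{63}$ |
| FH resampled on a triangulation | $n^{d/(d+4)}$ | 5 | 13 | 30 | 64 |
| FH resampled as in Paragraph 3.1 | $n$ | 1 | 2 | 3 | 4 |

Earlier statistical work analyzes particular tabulated estimators, such as discretized and interpolated KDEs [8] and frequency polygons [11]. The estimator of Sinha and Tosh [13] is also evaluated from a subset of stored counts, but the size of that subset grows as a power of $n$. Interpolation from $d+1$ nodes is used in lookup table models [6] and in dual quantization [9]. The case of one active constant is studied in [4] by means of quantization theory. For twice differentiable functions, Theorem 1 determines the rates between these two cases.

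The closest earlier lower bounds are those of Vitushkin [14] for tables with piecewise rational decoding and of Warren [16] for polynomial families. They give the exponent in (24) and do not depend on the number of reads. Sampling the entries of a table is an established method for lower bounds on data structures [10, 12]. Here it is applied at many spatial scales, in order to bound the widths of the sets on which entries are shared. Correcting a value with a small term that is tabulated at a coarser position is the principle of multipartite tables in computer arithmetic [5]. The partition in Paragraph 3.1 combines this principle with the elimination of one coordinate by each continuous weight.

The lower bounds involving $N$ do not use the fact that $\tau$ is computed from a sample. They also hold if $\tau$ is computed from $f$ itself. Together with (11), this determines the size of a fuzzy rule base with fixed antecedents, constant consequents, and at most $s$ active rules at each input. To approximate every function in the unit ball of $C^2$ on $Q$ within $\epsilon$, the necessary and sufficient number of rules is of order $\epsilon^{-d/(2(1-\theta))}$. The approximation order $2(1-\theta)$ is at least $2-2^{1-s}$ in every dimension.

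The constants in the error bounds depend on $d$, so no claim is made about moderate sample sizes. The mfs of Paragraph 3.1 need not be continuous or convex. The model of Section 2 does not cover programs that turn a stored number into an address, and its lower bounds lose their force for search trees with a depth of order $\log N$. For $m\ge3$, the exact exponent for fewer than $q$ reads is not determined here, and neither is the leading constant in (29).

## References

[1] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, pages 1749–1783. Elsevier, 1995.

[2] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *Proc. 7th Symp. Theor. Aspects Comput. Sci.*, pages 37–48, 1990.

[3] Yu.A. Brudnyi and M.I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7:345–356, 1973.

[4] Y. Dar. Mixture of many zero-compute experts: A high-rate quantization theory perspective. arXiv:2510.03151, 2025.

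[5] F. de Dinechin and A. Tisserand. Multipartite table methods. *IEEE Trans. Comput.*, 54:319–330, 2005.

[6] M. Gupta et al. Monotonic calibrated interpolated look-up tables. arXiv:1505.06378, 2015.

[7] R. Hasminskii and I. Ibragimov. On density estimation in the view of Kolmogorov's ideas in approximation theory. *Ann. Stat.*, 18:999–1010, 1990.

[8] M.C. Jones. Discretized and interpolated kernel density estimates. *J. Am. Stat. Assoc.*, 84:733–741, 1989.

[9] G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. arXiv:1010.4642, 2010.

[10] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. arXiv:1005.0418, 2010.

[11] D.W. Scott. *Multivariate density estimation.* John Wiley & Sons, 1992.

[12] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, 33:505–543, 2004.

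[13] K. Sinha and C. Tosh. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175, 2026.

[14] A.G. Vitushkin. *Theory of the transmission and processing of information.* Pergamon Press, 1961.

[15] L. Waltman, U. Kaymak, and J. van den Berg. Fuzzy histograms: A statistical analysis. In *Proc. EUSFLAT-LFA*, 2005.

[16] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Am. Math. Soc.*, 133:167–178, 1968.
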